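\documentclass[10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}\newtheorem{theo}{Theorem}
\theoremstyle{plain}\newtheorem{cor}{Corollary}
\theoremstyle{plain}\newtheorem{lem}{Lemma}[section]
\theoremstyle{plain}\newtheorem{prop}[lem]{Proposition}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\title[The Gibbs sampler for the critical 2-D Ising model]{The convergence rate of the Gibbs sampler for the critical 2-D Ising model via a dilation flow: the dynamical exponent is at most $23/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gibbs sampler for the critical Ising model on an $n\times n$ square with plus boundary condition. We prove that it mixes in $O(n^{23/8}\log^3 n)$ sweeps, and that on $\Z^2$ the magnetization decays at least as fast as $t^{-1/23+o(1)}$ from every initial configuration. Thus the dynamical critical exponent, which is numerically close to $2.17$, is at most $2.875$. The polynomial bound of Lubetzky and Sly $(2012)$ has an unspecified exponent. The proof rests on an exact local flow on the configuration graph which plays the role of a dilation of the square, and on a quantitative FKG inequality.
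\end{abstract}
\maketitle

\section*{Introduction}
The Ising model is the standard test case for Markov chain Monte Carlo methods near a phase transition. We consider it on $\Lambda=\{1,\dots,n\}^2$, $n\ge2$, at the critical temperature $T_c=2/\log(1+\sqrt2)$ and with plus boundary condition. With $K=1/T_c$, its distribution is
$$\pi(\sigma)=\frac1{Z}\exp\Big\{K\sum_{x\sim z}\sigma_x\sigma_z\Big\},\qquad \sigma\in\chi=\{-1,1\}^{\Lambda},$$
where the sum is over the pairs of neighbours that meet $\Lambda$, and $\sigma=+1$ outside $\Lambda$. We write $\sigma_S$ for the restriction of $\sigma$ to a set $S$. The Gibbs sampler, or heat-bath Glauber dynamics, is the reversible chain
$$Pf=\frac1{n^2}\sum_{x\in\Lambda}\pi\big(f\mid\sigma_{\Lambda\setminus\{x\}}\big).$$
Let $1=\beta_0>\beta_1\ge\dots\ge\beta_{|\chi|-1}$ be its eigenvalues. Its rate of convergence is governed by $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$.

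At $T_c$ one expects that $n^2(1-\beta_1)=n^{-z+o(1)}$ and that the magnetization on $\Z^2$ decays like $t^{-1/(8z)}$ after $t$ sweeps. The number $z$ is called the dynamical critical exponent. Unlike the static exponents it has no known closed form; simulations give $z=2.1667(5)$ (see \cite{NB}). We recall the known upper bound in the following theorem (see \cite{LS}):

\begin{theo}[Lubetzky and Sly 2012]\label{thm:LS}
There is an absolute constant $C$ such that, at $T_c$ and for any boundary condition, $\beta_1\le 1-n^{-C}$.
\end{theo}

Its proof loses a constant factor at each scale, so the exponent $C$ is determined by an estimate on a crossing probability and is not evaluated.

The classical source of explicit estimates is the geometric bound of Diaconis and Stroock (see \cite{DS}), extended from paths to flows by Sinclair (see \cite{Sin}). One routes mass through the graph of the chain and bounds $1-\beta_1$ from below in terms of the most congested edge. Shiu and Chen (see \cite{SC}) carried this out for the Ising chain. Franke and Helali (see \cite{FH}) did so for the square with free boundary condition, using paths that rewrite the configuration row by row. The intermediate configurations contain a seam of length $n$, and the resulting bound on the congestion is exponential in $n$ at every temperature.

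In this paper we keep the row-by-row construction but build a flow which creates no seam. It comes from an exact identity for the critical transfer matrix, a lattice form of scale invariance. Its divergence vanishes in the bulk, and on the boundary it is, to leading order, an \emph{increasing} function of the spins. Because the Gibbs sampler is monotone, this one flow can take the place of a whole family of canonical paths. It leads to $z\le 23/8$.

In the first section we select the flow and state the results. In the second section we compare them with the literature, and the third section says what remains open. The last section contains the proofs.

\section{Main result}
The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. Distances are in the maximum norm and covariances are with respect to $\pi$. Let $\partial\Lambda$ be the set of sites of $\Lambda$ with a neighbour outside $\Lambda$. We put
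$$M=\sum_{x\in\Lambda}\sigma_x,\qquad M_\partial=\sum_{x\in\partial\Lambda}\sigma_x,\qquad \rho=e^{2K}=\sqrt2+1 .$$
Criticality means that $\sinh 2K=1$ and $\cosh 2K=\sqrt2$.

\subsection{Selection of the flow}
Let $\nabla_xf(\sigma)$ be the value of $f$ with $\sigma_x$ set to $+1$ minus its value with $\sigma_x$ set to $-1$. We define
$$I(f)=\sum_{x\in\Lambda}\pi(|\nabla_xf|),\qquad \|F\|_*=\sup\big\{|\Cov(f,F)|:\ I(f)\le1\big\}.$$
By linear programming duality, $\|F\|_*$ is the least congestion of a flow with divergence $(F-\pi(F))\pi$ in the graph of $P$, when the edge $\{\sigma,\sigma'\}$ has capacity $\pi(\sigma)+\pi(\sigma')$. We will only use the definition.

Our flow is encoded by matrices indexed by $\{0,\dots,2n+1\}$. Let $\delta_i$ be the basis vectors, with $\delta_i=0$ for $i$ out of range. We introduce the following matrices:
\begin{itemize}
\item $a$ exchanges $\delta_{2j}$ and $\delta_{2j+1}$ for $0\le j\le n$;
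\item $b$ exchanges $\delta_{2j-1}$ and $\delta_{2j}$ for $1\le j\le n$, and $b\delta_0=b\delta_{2n+1}=0$;
\item $u\delta_i=\delta_{i+2}$, \ $\eta\delta_i=(-1)^i\delta_i$ \ and \ $Y\delta_i=\big(i-\tfrac12(-1)^i-2n\big)\delta_i$;
\item $R_a=e^{2Ka}$, \ $R_b=e^{-2Kb}$ \ and \ $R=R_bR_a$.
\end{itemize}
The matrix $R$ represents the row-to-row transfer matrix. Let $\mathfrak g$ be the space of matrices $L$ for which $L\eta$ is antisymmetric. We write $v\wedge v'=(vv'^{T}-v'v^{T})\eta\in\mathfrak g$ and $[i,l]=\delta_i\wedge\delta_l$. Finally we set
\begin{align*}
\alpha&=3(u-u^T)-\tfrac12\big(u^2-(u^T)^2\big)+(2\sqrt2-1)[0,1]+\tfrac1{2\rho}\big([1,2]-[0,3]\big),\\
D&=\tfrac12(Y\alpha+\alpha Y)+ba-ab+\sqrt2\,(a-2b+bab),\\
Q&=3(R-R^{-1})-\tfrac12(R^2-R^{-2}),\\
\Omega&=(4+\sqrt2)[0,1]-\sqrt2\,[0,2]+[1,2].
\end{align*}
One should think of $\alpha$ and $Q$ as generators of horizontal and vertical translations. Then $D+2kQ$, placed in the row $k$, generates a dilation. The following lemma says that these matrices fit together from one row to the next, except at the walls.

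\begin{lem}\label{lem:alg}
The matrices $\alpha$, $D$ and $Q$ belong to $\mathfrak g$, the matrix $\alpha$ commutes with $a$, and
$$R^{-1}DR=D+2Q+2n\rho^{-1}\Omega+E,$$
where the entries of $E$ are bounded by $C$, and vanish unless both indices are within distance $C$ of $0$ or both are within distance $C$ of $2n+1$.
\end{lem}

If $\tau_1,\dots,\tau_n$ are the consecutive spins on one side of $\Lambda$, we put
$$G_{\rm side}=2\sum_{k=1}^n\tau_k+\sum_{k=1}^{n-1}\Big(\sqrt2\,(\tau_k+\tau_{k+1})-\tau_k\tau_{k+1}\Big).$$
Both sums are increasing functions, because $\sqrt2>1$. The divergence and the congestion of the flow are given in the following proposition:

\begin{prop}\label{prop:flow}
There is a function $\Theta$ of the spins within distance $C$ of $\partial\Lambda$, with $|\nabla_x\Theta|\le C$ for all $x$, such that
\begin{equation}\label{eq:div}
\big\|\,n\,(G_{\rm bottom}+G_{\rm left})+\Theta\,\big\|_*\le Cn .
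\end{equation}
Consequently every increasing function $f$ satisfies
\begin{equation}\label{eq:key}
\Cov(f,M_\partial)\le C\,I(f).
\end{equation}
\end{prop}

The proofs of the lemma and of the proposition are given in section 4.

\subsection{Geometric bound for the second largest eigenvalue}
If $f$ is the density of the chain started from the all-plus configuration, then $\Cov(f,M)$ is its excess magnetization, and $I(f)$ is comparable to the speed at which this excess decreases. In view of (\ref{eq:key}), we have to bound $\Cov(f,M)$ by a multiple of $\Cov(f,M_\partial)$. For this we use a quantitative form of the FKG inequality.

\begin{prop}\label{prop:fkg}
For each $\kappa\in(0,1]$ there is $c=c(\kappa)>0$ with the following property. Let $B\subset\Lambda$ be an $\ell\times\ell$ square with $\dist(B,\Lambda^c)\ge\kappa\ell$, let $f,g:\chi\to[-1,1]$ be increasing, and let $N\ge2$. Then
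$$\Cov(f,g)\ge\frac{c}{\ell^{7/4}\log N}\Big(\sum_{x\in B}\Cov(f,\sigma_x)\Cov(g,\sigma_x)-\frac{\ell^2}{N}\Big).$$
\end{prop}

\begin{lem}\label{lem:bdry}
For every $x\in\Lambda$ we have $\Cov(\sigma_x,M_\partial)\ge c\,n^{-9/8}/\log n$.
\end{lem}

The exponent of the main theorem is the sum $\frac74+\frac98=\frac{23}8$. Let $H_t=e^{tn^2(P-\mathrm{Id})}$ be the sampler in continuous time, in which each site is updated at rate one. We put
$$d_n(t)=\max_{\sigma,\sigma'}\|H_t(\sigma,\cdot)-H_t(\sigma',\cdot)\|_{var},\qquad t_n=\min\{t\ge0:\ d_n(t)\le1/n\}.$$

\begin{theo}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, the Gibbs sampler for the critical two-dimensional Ising model with plus boundary condition satisfies
$$t_n\le C\,n^{23/8}(\log n)^3\qquad\text{and}\qquad n^2(1-\beta_1)\ge\frac{c}{n^{23/8}(\log n)^2}.$$
\end{theo}

These three statements are proved in section 4.

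\subsection{Bound in absolute value and decay of the magnetization}
We use the usual monotone coupling, in which chains with ordered initial configurations and ordered boundary conditions stay ordered (see \cite{LP}). A union bound over the sites in this coupling gives
\begin{equation}\label{eq:coupling}
d_n(t)\le\tfrac12\big(H_tM(+)-H_tM(-)\big)=\tfrac12\osc(H_tM),
\end{equation}
where $\pm$ are the constant configurations and $\osc f=\max f-\min f$. The same holds in discrete time.

\begin{cor}\label{cor:disc}
We have $\beta^*\le1-c\,n^{-39/8}(\log n)^{-2}$. Moreover $\|P^k(\sigma,\cdot)-\pi\|_{var}\le1/n$ for all $\sigma\in\chi$ and all $k\ge C\,n^{39/8}(\log n)^3$.
\end{cor}

\begin{proof}
The operator $P$ is an average of orthogonal projections, so $\beta^*=\beta_1$. Let $k\ge8n^2t_n$. With probability at least $\frac12$, there are at most $k$ updates before time $4t_n$. Since $\osc(P^kM)$ does not increase with $k$ and $d_n$ is submultiplicative,
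$$\tfrac12\osc(P^kM)\le\osc(H_{4t_n}M)\le2n^2d_n(4t_n)\le2n^{-2}\le1/n.\qedhere$$
\end{proof}

\begin{cor}\label{cor:inf}
Let $\sigma(t)$ be the critical sampler in continuous time, started from any configuration, either on $\Z^2$ or on a square with a free, periodic or arbitrary fixed boundary condition. If the domain contains $x+[-r,r]^2$ with $r\ge2$, then
$$|\mathbb E\,\sigma_x(t)|\le Cr^{-1/8}\qquad\text{for all }t\ge Cr^{23/8}(\log r)^3.$$
In particular, on $\Z^2$ and for $t\ge2$, we have $|\mathbb E\,\sigma_0(t)|\le C(t^{-1}\log^3t)^{1/23}$, and the stationary process satisfies $\mathbb E[\sigma_0(0)\sigma_0(t)]\le C(t^{-1}\log^3t)^{2/23}$.
\end{cor}

\begin{proof}
On $x+[-r,r]^2$ the process lies below the sampler on that square with plus boundary condition and all-plus start. For $t\ge t_{2r+1}$ the law of the latter is within $1/r$ of its equilibrium, in which the central spin has mean at most $Cr^{-1/8}$ by Lemma \ref{lem:static} below. The lower bound is symmetric. On $\Z^2$ we take $r$ of order $(t/\log^3t)^{8/23}$. By reversibility, the stationary autocorrelation at time $t$ is the mean square of $\mathbb E[\sigma_0(t/2)\mid\sigma(0)]$.
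\end{proof}

\section{Comparison}
At $T_c$ the bound of Franke and Helali (see \cite{FH}) for the free boundary condition reads $1-\beta_1\ge n^{-4}(1+\sqrt2)^{-(2n+1)}$. Theorem \ref{thm:LS} gives a power of $n$ and covers all boundary conditions, which Theorem \ref{thm:main} does not. However, we know of no published numerical upper bound for $z$. From below, Lubetzky and Sly (see \cite{LS}) proved $z\ge7/4$, and Masaoka, Soejima and Watanabe (see \cite{MSW}) proved $z\ge2$ on the torus. Our bound $2.875$ exceeds the simulated value by about $0.71$.

In infinite volume, Hu (see \cite{Hu}) deduced polynomial decay of the autocorrelation from assumptions on the finite-volume log-Sobolev constant and on the one-arm exponent. Corollary \ref{cor:inf} gives the explicit power $2/23$, where $1/(4z)\approx2/17.3$ is expected. Below $T_c$, polynomial mixing with plus boundary condition was recently proved by Ganguly and Gheissari (see \cite{GG}).

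Several ideas in the proof come from earlier work. The matrix $R$ is Kaufman's representation of the transfer matrix (see \cite{Kau}), and $Q$ is one of its well-known local conserved charges (see for instance \cite{Nig}). K\"unsch (see \cite{Kun}) found an irreversible local dynamics which preserves the planar Ising measure at every temperature, that is, a local flow without divergence. His example suggested our construction. The identity (\ref{eq:div}) is a lattice version of the fact that the critical stress tensor has no trace. Lattice stress tensors and Virasoro generators for this model were constructed in \cite{KC}, \cite{CGS} and \cite{HKV}. We have not found Lemma \ref{lem:alg} or the inequality (\ref{eq:key}) in the literature.

Proposition \ref{prop:fkg} is modelled on Talagrand's correlation inequality for product measures (see \cite{Tal}) and on Eldan's approach to it by localization (see \cite{Eld} and \cite{CE}). Its proof uses duplicated variables as in \cite{Leb}. The scale $\ell^{-7/4}$ is the one known from the Ising model in a weak random field (see \cite{CSZ}).

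\section{Conclusion}
One explicit flow, combined with monotonicity, bounds the dynamical exponent of the planar Ising model by $23/8$, both for the square with plus boundary condition and for relaxation on $\Z^2$. We do not expect this value to be sharp. For free or periodic boundary conditions we obtain the local relaxation of Corollary \ref{cor:inf} but no bound on $\beta_1$. The reason is that our argument needs the plus boundary to make the divergence of the flow increasing.

\section{Proof of the main result}
We use the FKG inequality in the following form (see \cite{FV}). If $f,g$ are increasing and $S\subset\Lambda$, then $\pi(f\mid\sigma_S)$ is increasing, $\Cov(f,g\mid\sigma_S)\ge0$, and so both terms on the right of
\begin{equation}\label{eq:total}
\Cov(f,g)=\pi\big(\Cov(f,g\mid\sigma_S)\big)+\Cov\big(\pi(f\mid\sigma_S),\pi(g\mid\sigma_S)\big)
\end{equation}
are nonnegative. Let $x,z\in\Lambda$ be neighbours. The choice $S=\Lambda\setminus\{x,z\}$ shows that $\Cov(\sigma_x,\sigma_z)\ge c$. The choice $S=\{x\}$ then shows that every increasing $f$ satisfies
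\begin{equation}\label{eq:nbr}
\Cov(f,\sigma_z)\ge\frac{\Cov(f,\sigma_x)\Cov(\sigma_z,\sigma_x)}{\Var(\sigma_x)}\ge c\,\Cov(f,\sigma_x).
\end{equation}

\subsection{Proof of lemma \ref{lem:alg}}
The map $L\mapsto L^\dagger=\eta L^T\eta$ reverses products, and $\mathfrak g=\{L:L^\dagger=-L\}$. We have $a^\dagger=-a$, $b^\dagger=-b$, $u^\dagger=u^T$, $Y^\dagger=Y$ and $R^\dagger=R^{-1}$. Hence $\alpha,D,Q\in\mathfrak g$. Note also that $Y$ commutes with $b$, that $Y+\eta$ commutes with $a$, and that
\begin{equation}\label{eq:R}
R_a^{\pm1}=\sqrt2\pm a,\qquad R_b^{\pm1}=q\mp b,\qquad\text{where }q=\operatorname{diag}(1,\sqrt2,\dots,\sqrt2,1).
\end{equation}
If $S$ is $R_a$ or $R_b$, then $S$ is symmetric and $\eta S=S^{-1}\eta$, so that
\begin{equation}\label{eq:wedge}
S^{-1}(v\wedge v')S=(S^{-1}v)\wedge(S^{-1}v').
\end{equation}
The matrices $u$ and $u^T$ commute with $a$. By (\ref{eq:wedge}), $[0,1]$ and $[1,2]-[0,3]$ are fixed by conjugation with $R_a$. Therefore $\alpha$ commutes with $a$.

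All the matrices are band matrices of bounded width. We may assume that $n$ is large, and we compute the entries of $R^{-1}DR-D-2Q$ in three regions.

\medskip\noindent
\emph{i) Away from both ends.} Here we may take $\Z$ as the index set and drop the terms $[i,l]$ from $\alpha$. Put $\Gamma=\frac12(u+u^{-1})$ and $w=ba-ab$. The matrix $u$ commutes with $a,b,\eta$, and
$$a^2=b^2=1,\qquad ab+ba=2\Gamma,\qquad w=\eta(u-u^{-1}).$$
Thus $\alpha=(3-\Gamma)(u-u^{-1})$ commutes with $a,b,\eta$, and $\eta\alpha=(3-\Gamma)w$. From (\ref{eq:R}) we get $R+R^{-1}=4-2\Gamma$ and $R-R^{-1}=2\sqrt2(a-b)-w$. Since $a+bab=2\Gamma b$, this yields
$$Q=(1+\Gamma)\big(2\sqrt2(a-b)-w\big),\qquad D=D_0+w-2\sqrt2(1-\Gamma)b,$$
where $D_0=\frac12(Y\alpha+\alpha Y)$. The matrix $D_0$ commutes with $b$, and $D_0+(3-\Gamma)w$ commutes with $a$. The relations above also give
\begin{align*}
R_b^{-1}aR_b&=3a-2\Gamma b+\sqrt2\,w,& R_b^{-1}wR_b&=3w+4\sqrt2\,(a-\Gamma b),\\
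R_a^{-1}bR_a&=3b-2\Gamma a+\sqrt2\,w,& R_a^{-1}wR_a&=3w+4\sqrt2\,(b-\Gamma a).
\end{align*}
Conjugating first with $R_b$ and then with $R_a$, we obtain
\begin{align*}
R_b^{-1}DR_b&=\big(D_0+(3-\Gamma)w\big)+\Gamma w+4\sqrt2\,a-2\sqrt2(1+\Gamma)b,\\
R^{-1}DR&=\big(D_0+(3-\Gamma)w\big)-(4+\Gamma)w+4\sqrt2(1+\Gamma)a-2\sqrt2(3+\Gamma)b.
\end{align*}
It follows that $R^{-1}DR-D=(1+\Gamma)\big(4\sqrt2(a-b)-2w\big)=2Q$.

\medskip\noindent
\emph{ii) Near the index $2n+1$.} Here the entries of $Y$, and hence of all the matrices involved, are bounded.

\medskip\noindent
\emph{iii) Near the index $0$.} Here $D+2n\alpha$ and $Q$ have bounded entries. It is therefore enough to show that $R^{-1}\alpha R-\alpha=-\rho^{-1}\Omega$ when the index set is $\{0,1,2,\dots\}$. We have
$$u-u^T=-[0,2]+\big([1,3]-[2,4]\big)+\big([3,5]-[4,6]\big)+\cdots,$$
$$u^2-(u^T)^2=-[0,4]+\big([1,5]-[2,6]\big)+\big([3,7]-[4,8]\big)+\cdots.$$
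By (\ref{eq:wedge}), each difference in parentheses is fixed by conjugation with $R_b$, and so is $[1,2]$. The remaining part of $\alpha$ is $\delta_0\wedge v$, with
$$v=(2\sqrt2-1)\delta_1-3\delta_2-\tfrac1{2\rho}\delta_3+\tfrac12\delta_4 .$$
Since $R_b^{-1}\delta_0=\delta_0$ and $R_b^{-1}v-v=(\rho^{-1}+b)v$, we find
$$R_b^{-1}\alpha R_b-\alpha=-\rho^{-1}\,\delta_0\wedge\big((4+\sqrt2)\delta_1-\sqrt2\,\delta_2-\delta_3\big).$$
We now conjugate with $R_a$, which fixes $\alpha$ and $[0,1]$. As $R_a^{-1}\delta_0=\sqrt2\,\delta_0-\delta_1$ and $R_a^{-1}(\sqrt2\,\delta_2+\delta_3)=\delta_2$, the right side becomes $-\rho^{-1}\Omega$. \qed

\subsection{Proof of proposition \ref{prop:flow}}
\emph{i) The transfer matrix.} On functions of $s=(s_0,\dots,s_n)\in\{-1,1\}^{n+1}$, let $Z_j$ be multiplication by $s_j$ and let $X_j$ flip $s_j$. Put $Z_{n+1}=\mathrm{Id}$ and
$$\gamma_i=Z_{\lceil i/2\rceil}X_0X_1\cdots X_{\lfloor i/2\rfloor}\quad(0\le i\le 2n+1),\qquad\gamma(v)=\sum_iv_i\gamma_i .$$
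Then $\gamma_i^2=-(-1)^i$, and for $i<l$
\begin{equation}\label{eq:string}
\gamma_i\gamma_l=-\gamma_l\gamma_i=Z_{\lceil i/2\rceil}Z_{\lceil l/2\rceil}\prod_{\lfloor i/2\rfloor<j\le\lfloor l/2\rfloor}X_j .
\end{equation}
In particular $\gamma_{2j}\gamma_{2j+1}=Z_jZ_{j+1}$ and $\gamma_{2j-1}\gamma_{2j}=X_j$. We define
$$V_a=\exp\Big\{K\sum_{j=0}^nZ_jZ_{j+1}\Big\},\qquad V_b=\exp\Big\{K\sum_{j=1}^nX_j\Big\},\qquad V=V_bV_a .$$
The product $\gamma_{i-1}\gamma_i$ anticommutes with $\gamma_{i-1}$ and $\gamma_i$ and commutes with the other $\gamma_l$. Left multiplication by it exchanges $\gamma_{i-1}$ and $\gamma_i$, with the sign $+$ for odd $i$ and $-$ for even $i$. Hence $V_a\gamma(v)V_a^{-1}=\gamma(R_av)$ and $V_b\gamma(v)V_b^{-1}=\gamma(R_bv)$.

For $L\in\mathfrak g$ let $\widehat L=\sum_{i<l}(L\eta)_{il}\gamma_i\gamma_l$. This linear map sends $v\wedge v'$ to half the commutator of $\gamma(v)$ and $\gamma(v')$. So (\ref{eq:wedge}) gives
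\begin{equation}\label{eq:conj}
V^{-1}\widehat LV=\widehat{R^{-1}LR},\qquad V_a^{-1}\widehat LV_a=\widehat{R_a^{-1}LR_a}.
\end{equation}
None of the operators $\widehat L,V_a,V_b$ flips $s_0$, and from now on we restrict them to $s_0=+1$.

Let $s^k$ be the $k$-th row of $\sigma$, counted from the bottom, and let $s^0=s^{n+1}=+$. Since $\tanh K=e^{-2K}$, the entry $V_b(s,s')$ is proportional to $\exp\{K\sum_{j=1}^ns_js'_j\}$. Therefore $\pi(\sigma)$ is proportional to $\prod_{k=0}^nV(s^k,s^{k+1})$. We define the functions of $\sigma$
$$\Phi_k(L)=\frac{(\widehat LV)(s^k,s^{k+1})}{V(s^k,s^{k+1})},\qquad \Psi_{k+1}(L)=\frac{(V\widehat L)(s^k,s^{k+1})}{V(s^k,s^{k+1})}\qquad(0\le k\le n).$$
By (\ref{eq:conj}) we have $\Phi_k(L)=\Psi_{k+1}(R^{-1}LR)$. By (\ref{eq:string}), if $|l-i|\le C$, then $\Phi_k([i,l])$ and $\Psi_k([i,l])$ are bounded and depend only on the spins within a bounded distance of $(i/2,k)$.

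\medskip\noindent
\emph{ii) The congestion.} Let $1\le k\le n$ and let $f$ be any function on $\chi$. The expectation $\pi\big(f\cdot(\Phi_k(L)-\Psi_k(L))\big)$ is the normalized sum, over $s,s'$ and the rows other than the $k$-th, of
$$\cdots V(s^{k-1},s)\,\widehat L(s,s')\,V(s',s^{k+1})\cdots\big(f|_{s^k=s}-f|_{s^k=s'}\big).$$
It vanishes for constant $f$, so it is a covariance. For $L=[i,l]$ with $0<l-i\le C$, the entry $\widehat L(s,s')$ is $\pm1$ if $s'$ is obtained from $s$ by the flips in (\ref{eq:string}), and is $0$ otherwise. We make these flips one at a time. Each of them changes the weights by a bounded factor. By linearity we conclude that, if $L\in\mathfrak g$ has bounded band width and entries at most $Cn$ in absolute value,
\begin{equation}\label{eq:row}
\big|\Cov\big(f,\Phi_k(L)-\Psi_k(L)\big)\big|\le Cn\sum_{x\text{ in row }k}\pi(|\nabla_xf|).
\end{equation}

\medskip\noindent
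\emph{iii) The divergence.} Let $L_k=D+2(k-n-1)Q$ and $L'_k=L_k+2n\rho^{-1}\Omega$, and put
$$F=\sum_{k=1}^n\big(\Phi_k(L'_k)-\Psi_k(L'_k)\big).$$
By (\ref{eq:row}) we have $\|F\|_*\le Cn$. Since $Q$ commutes with $R$, Lemma \ref{lem:alg} gives $\Phi_{k-1}(L_{k-1})=\Psi_k(L'_k+E)$ for $1\le k\le n+1$. The sum therefore telescopes:
\begin{align}
F={}&2n\rho^{-1}\Big(\sum_{k=1}^n\Phi_k(\Omega)+\Psi_{n+1}(\Omega)\Big)+2(n+1)\Phi_0(Q)\nonumber\\
&+\Psi_{n+1}(D)-\Phi_0(D)+\sum_{k=1}^{n+1}\Psi_k(E).\label{eq:tele}
\end{align}
We evaluate these terms in turn, using $e^{-2K\tau}=\sqrt2-\tau$ for $\tau=\pm1$.

\medskip\noindent
\emph{iv) The left side.} Let $\tau_k=s^k_1$. We have $\widehat\Omega=(4+\sqrt2)Z_1+(1-\sqrt2Z_1)X_1$. For $1\le k\le n$ this gives
\begin{align*}
\Phi_k(\Omega)&=(4+\sqrt2)\tau_k+(1-\sqrt2\,\tau_k)(\sqrt2-\tau_k\tau_{k+1})\\
&=\sqrt2+2\tau_k+\sqrt2\,(\tau_k+\tau_{k+1})-\tau_k\tau_{k+1}.
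\end{align*}
As $\tau_{n+1}=1$, we get $\Phi_n(\Omega)=\const+(2+\rho^{-1})\tau_n$. Flipping the first spin of the all-plus row multiplies $V_a$ by $\rho^{-2}$, so
$$\Psi_{n+1}(\Omega)=4+\sqrt2+(1+\sqrt2)\rho^{-2}(\sqrt2-\tau_n)=\const-\rho^{-1}\tau_n .$$
Hence the large parenthesis in (\ref{eq:tele}) equals $G_{\rm left}+\const$.

\medskip\noindent
\emph{v) The bottom side.} Now let $\tau_j=s^1_j$. Let $J_\pm$ be the matrix with columns $\delta_{2j}\pm\delta_{2j+1}$, $0\le j\le n$, so that $\eta J_+=J_-$ and $aJ_\pm=\pm J_\pm$. By (\ref{eq:string}),
$$\Phi_0(L)=\const+\sum_{0\le j<j'\le n}(J_+^TLJ_-)_{jj'}\prod_{j<i\le j'}(\sqrt2-\tau_i).$$
We have $R_aJ_-=\rho^{-1}J_-$ and $J_+^TR_a^{-1}=\rho^{-1}J_+^T$. With (\ref{eq:R}) and $qb=bq=\sqrt2\,b$, this yields
\begin{align*}
J_+^T(R-R^{-1})J_-&=\rho^{-1}J_+^T(R_b-R_b^{-1})J_-=-2\rho^{-1}J_+^TbJ_-,\\
J_+^T(R^2-R^{-2})J_-&=\rho^{-1}J_+^T(R_bR_aR_b-R_b^{-1}R_a^{-1}R_b^{-1})J_-\\
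&=2\rho^{-1}J_+^T(qaq-4b+bab)J_-.
\end{align*}
On each pair $\{2j,2j+1\}$ the matrix $qaq$ is a multiple of $a$, so $J_+^TqaqJ_-=0$. Thus
$$J_+^TQJ_-=-\rho^{-1}J_+^T(2b+bab)J_-.$$
The vector $\delta_{2j}-\delta_{2j+1}$ is sent by $b$ to $\delta_{2j-1}-\delta_{2j+2}$ and by $bab$ to $\delta_{2j-3}-\delta_{2j+4}$. It follows that
\begin{align*}
\Phi_0(Q)&=\const-\rho^{-1}\Big(2\sum_{j=1}^n(\sqrt2-\tau_j)+\sum_{j=1}^{n-1}(\sqrt2-\tau_j)(\sqrt2-\tau_{j+1})\Big)\\
&=\const+\rho^{-1}G_{\rm bottom}.
\end{align*}

\medskip\noindent
\emph{vi) The remaining terms.} The matrix $D_1=\frac12\big((Y+\eta)\alpha+\alpha(Y+\eta)\big)\in\mathfrak g$ commutes with $a$, so $\widehat{D_1}$ commutes with $V_a$ by (\ref{eq:conj}). The matrix $V_a$ is diagonal, and its largest entry occurs only at the all-plus row. Therefore $\widehat{D_1}(+,s)=\widehat{D_1}(s,+)=0$ for $s\ne+$, and $\Phi_0(D_1)$ and $\Psi_{n+1}(D_1)$ are constants.

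The matrices $D-D_1$ and $E$ have bounded entries and bounded band width, and $E$ is supported near the two ends. So the second line of (\ref{eq:tele}) has the properties required of $\Theta$, and so does $G_{\rm bottom}$. Multiplying (\ref{eq:tele}) by $\rho/2$ we obtain (\ref{eq:div}).

\medskip\noindent
\emph{vii) Increasing functions.} Let $f$ be increasing. The sum of $\Theta$ and a large constant multiple of the spins on which it depends is increasing. By FKG and (\ref{eq:nbr}) we get $\Cov(f,\Theta)\ge-C\Cov(f,M_\partial)$. Let $M_{\rm side}$ be the sum of the spins on a side. As $G_{\rm side}-2M_{\rm side}$ is increasing, (\ref{eq:div}) gives
$$2n\Cov(f,M_{\rm bottom}+M_{\rm left})\le Cn\,I(f)+C\Cov(f,M_\partial).$$
By symmetry the same holds for the top and right sides. Adding the two inequalities, we get $(n-C)\Cov(f,M_\partial)\le Cn\,I(f)$, which is (\ref{eq:key}) for large $n$. For each of the finitely many remaining $n$, we have $\|M_\partial\|_*<\infty$ because $I$ vanishes only on constants. \qed

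\subsection{Equilibrium estimates}
Let $\mu$ be the unique critical Gibbs measure on $\Z^2$. We use the Edwards--Sokal coupling with the FK model and the monotonicity properties of that model (see \cite{Gri}), together with the following results.
\begin{itemize}
\item The two-point function $\mu(\sigma_x\sigma_z)$ lies between two positive constant multiples of $(1+|x-z|)^{-1/4}$ (see \cite{MW} and \cite{DHN}).
\item The Gaussian inequality: $\mu(\sigma_{x_1}\cdots\sigma_{x_{2j}})$ is nonnegative and at most the sum, over all pairings, of the products of the two-point functions (see \cite{New}).
\item The GHS inequality: under nonnegative external fields, the covariance of two spins does not increase when the fields are increased (see \cite{GHS}).
\item The RSW bounds: in the critical FK model, the crossing probabilities of rectangles of bounded aspect ratio are bounded away from $0$ and $1$, uniformly in the boundary condition (see Theorem 1 in \cite{DHN}). Hence a square annulus whose width is at least a fixed fraction of its diameter contains an open circuit around its hole with probability at least $c$, whatever the state of the other edges. The same holds for a dual-open circuit.
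\end{itemize}
The next lemma collects standard consequences of these facts.

\begin{lem}\label{lem:static}
Let $B$ be an $\ell\times\ell$ square and $\kappa\in(0,1]$. In (a) and (b) the constants depend on $\kappa$.

(a) If $\Lambda'$ is a square with $\dist(B,\Z^2\setminus\Lambda')\ge\kappa\ell$, then under the critical measure on $\Lambda'$ with any fixed boundary condition, the law of $\sigma_B$ has a density between $c$ and $C$ with respect to its law under $\mu$.

(b) If $\dist(B,\Lambda^c)\ge\kappa\ell$, then $\Cov(\sigma_x,\sigma_z)\ge c\,\ell^{-1/4}$ for all $x,z\in B$.

(c) If $x\in\Lambda$ and $d=\dist(x,\Lambda^c)$, then $c\,d^{-1/8}\le\pi(\sigma_x)\le C\,d^{-1/8}$.

(d) There is an absolute constant $c_0\in(0,\frac12]$ such that, with $\theta=c_0\ell^{-7/4}$, independent samples $\sigma^1,\dots,\sigma^4$ of $\mu$ satisfy
$$\mathbb E\exp\Big\{\pm\theta\sum_{z\in S}\sigma^1_z\cdots\sigma^k_z\Big\}\le2\qquad\text{for all }S\subset B\text{ and }k\in\{2,4\}.$$
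\end{lem}

\begin{proof}
For bounded $\ell$, (a) is clear and (b) follows from (\ref{eq:nbr}). So in (a) and (b) we assume that $\kappa\ell$ is large.

(a) Let $B'$ be obtained by enlarging $B$ by $\lfloor\kappa\ell/2\rfloor$ on each side. Both laws are mixtures of the laws of $\sigma_B$ under boundary conditions $\tau$ on $B'$, so it is enough to compare those. Let $Z(\tau,\xi)$ be the partition function of $B'\setminus B$ with outer spins $\tau$ and inner spins $\xi$. The density of the law for $\tau$ with respect to the law for $-$ is proportional to $Z(\tau,\xi)/Z(-,\xi)$. By FKG this is increasing in $\xi$, and $Z(\tau,+)/Z(\tau,-)$ is increasing in $\tau$. So the ratio of the maximum of the density to its minimum is at most $\big(Z(+,+)/Z(+,-)\big)^2$. Finally $Z(+,-)/Z(+,+)$ is the wired FK probability that no open path crosses the annulus, which is at least $c$.

(b), (c) Let $m_r$ be the magnetization at the centre of $[-r,r]^2$ with plus boundary condition. If $|x-z|=2r+2$, conditioning on the spins outside the two such squares centred at $x$ and $z$ gives $\mu(\sigma_x\sigma_z)\le m_r^2$. Hence $m_r\ge cr^{-1/8}$.

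Now let $x,z$ lie in the hole of an annulus as above, of diameter at most $r$. Given the outermost open circuit in the annulus, the FK measure inside it is wired. Thus, whatever the configuration beyond the annulus, $x$ is joined to an open circuit in the annulus with probability at least $cm_r$, and $x$ and $z$ are joined to the same one with probability at least $cm_r^2$. Taking $|x-z|$ of order $r$ we obtain $m_r\le Cr^{-1/8}$, which gives the upper bound in (c).

For the lower bound in (c), we use an annulus centred at $x$ with radii $2d$ and $4d$. Every circuit around its hole meets $\Lambda^c$, and the wired measure on $\Lambda$ dominates the measure on $\Z^2$. For (b), FKG shows that $\Cov(\sigma_x,\sigma_z)$ is at least the probability that $x$ is joined to $z$ but not to $\Lambda^c$. We take two nested annuli around $B$ in $\Lambda$, each of width about $\kappa\ell/3$. We ask for a dual-open circuit in the outer one, and for $x$ and $z$ to be joined to the same open circuit in the inner one. This has probability at least $c\,\ell^{-1/4}$.

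(d) Expanding the exponential as a product over $z$, we see that the expectation is at most
$$(\cosh\theta)^{\ell^2}\sum_{A\subset B}\theta^{|A|}\,\mu\Big(\prod_{z\in A}\sigma_z\Big)^2 .$$
Only sets of even size contribute. The matrix $\mathsf G=(\mu(\sigma_x\sigma_z))_{x,z\in B}$ satisfies $\ell^2\le\tr\mathsf G^2\le C\ell^{7/2}$. We apply the Gaussian inequality and sum over all $(x_1,\dots,x_{2j})\in B^{2j}$. The union of two pairings consists of cycles of even length, and a cycle of length $2i$ contributes $\tr\mathsf G^{2i}\le(\tr\mathsf G^2)^i$. Therefore
$$\sum_{|A|=2j}\mu\Big(\prod_{z\in A}\sigma_z\Big)^2\le\frac{((2j-1)!!)^2}{(2j)!}(\tr\mathsf G^2)^j\le(\tr\mathsf G^2)^j .$$
We choose $c_0$ so that $\theta^2\tr\mathsf G^2\le\frac14$. The expectation is then at most $\frac43e^{1/8}<2$.
\end{proof}

\subsection{Proof of proposition \ref{prop:fkg}}
We reveal the spins on a sparse random subset of $B$. For $S\subset B$ let $\psi(S)=\pi(\Cov(f,g\mid\sigma_S))\ge0$. For $x\in B\setminus S$, the conditional version of (\ref{eq:total}) gives
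$$\psi(S)-\psi(S\cup\{x\})=\pi\Big(\frac{\Cov(f,\sigma_x\mid\sigma_S)\Cov(g,\sigma_x\mid\sigma_S)}{\Var(\sigma_x\mid\sigma_S)}\Big).$$
The numerator is nonnegative and the denominator is at most $1$. Let $S$ contain each site independently with probability $p$, and differentiate the mean of $\psi(S)$ in $p$. For any $p_0\le1$ we obtain
\begin{equation}\label{eq:russo}
\Cov(f,g)\ge\int_0^{p_0}\sum_{x\in B}\mathcal J_x(p)\,dp,
\end{equation}
where $\mathcal J_x(p)$ is the mean of $\Cov(f,\sigma_x\mid\sigma_S)\Cov(g,\sigma_x\mid\sigma_S)$ over $\sigma\sim\pi$ and a $p$-random subset $S$ of $B\setminus\{x\}$.

Let $\theta$ be as in Lemma \ref{lem:static}(d), and let $p_0=c_1\theta/\log N$ with a small $c_1=c_1(\kappa)$. We claim that if $\Cov(f,\sigma_x)$ and $\Cov(g,\sigma_x)$ are both at least $1/N$, then
\begin{equation}\label{eq:claim}
\mathcal J_x(p)\ge2^{-10}\Cov(f,\sigma_x)\Cov(g,\sigma_x)\qquad\text{for }p\le p_0 .
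\end{equation}
For every other $x$ the product of the two covariances is at most $1/N$. So (\ref{eq:russo}) and (\ref{eq:claim}) prove the proposition.

\medskip\noindent
\emph{i) A positive representation.} Under a probability $\mathbf P$, let $\xi_z$, $z\in B\setminus\{x\}$, be independent, equal to $+1$ or $-1$ with probability $p/2$ each and to $0$ otherwise. Put
$$e_\xi(\sigma)=\prod_z(1+\xi_z\sigma_z),\qquad W(\xi)=\pi(e_\xi).$$
We identify $(S,\sigma_S)$ with the vector $\xi$ that equals $\sigma$ on $S$ and $0$ elsewhere. Its law is $W\mathbf P$, and the conditional measure given $\xi$ is $e_\xi\pi/W(\xi)$. Hence
$$\Cov(f,\sigma_x\mid\xi)=W(\xi)^{-2}\,(\pi\otimes\pi)\Big(\tfrac12\big(f(\sigma)-f(\sigma')\big)(\sigma_x-\sigma'_x)\,e_\xi(\sigma)e_\xi(\sigma')\Big).$$
The product $e_\xi(\sigma)e_\xi(\sigma')$ depends only on $\sigma+\sigma'$. So we may replace the factor in front of it by its conditional expectation $\omega$ given $\sigma+\sigma'$.

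Given $\sigma+\sigma'$, the restriction of $\sigma$ to $\{z:\sigma_z\ne\sigma'_z\}$ is an Ising model with coupling $2K$, no field and free boundary condition. Both $f(\sigma)-f(\sigma')$ and $\sigma_x-\sigma'_x$ are increasing functions of it with mean zero. By FKG we have $0\le\omega\le2$. Thus $\nu=\omega\,(\pi\otimes\pi)/\Cov(f,\sigma_x)$ is a probability measure, and
$$\Cov(f,\sigma_x\mid\xi)=\Cov(f,\sigma_x)\,\frac{A_f(\xi)}{W(\xi)^2},\qquad A_f(\xi)=\nu\big(e_\xi(\sigma)e_\xi(\sigma')\big)\ge0 .$$
We define $A_g$ in the same way. Then
\begin{equation}\label{eq:J}
\mathcal J_x(p)=\Cov(f,\sigma_x)\Cov(g,\sigma_x)\,\mathbf E\big[A_fA_gW^{-3}\big].
\end{equation}

\medskip\noindent
\emph{ii) Two moments of $A_f$.} By Lemma \ref{lem:static}(a), the law of $(\sigma_B,\sigma'_B)$ under $\nu$ has density at most $N_1=C(\kappa)N$ with respect to its law under $\mu\otimes\mu$. Let $O=\sum_{z\in B\setminus\{x\}}\sigma_z\sigma'_z$. Jensen's inequality and Lemma \ref{lem:static}(d) give $-\theta\nu(O)\le\log(2N_1)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
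$$\mathbf EA_f=\nu\Big(\prod_z(1+p\sigma_z\sigma'_z)\Big)\ge e^{p\nu(O)-p^2\ell^2}\ge(2N_1)^{-p/\theta}e^{-p^2\ell^2}.$$
Next let $(\sigma^1,\dots,\sigma^4)$ have the law $\nu\otimes\nu$. Let $O'_z$ be the sum of the seven products of two or four of $\sigma^1_z,\dots,\sigma^4_z$, and let $O'=\sum_zO'_z$. By convexity and Lemma \ref{lem:static}(d), the mean of $e^{\theta O'/7}$ is at most $2N_1^2$. For $p\le\theta/7$, Jensen's inequality gives
$$\mathbf EA_f^2=(\nu\otimes\nu)\Big(\prod_z(1+pO'_z)\Big)\le(\nu\otimes\nu)\big(e^{pO'}\big)\le(2N_1^2)^{7p/\theta}.$$
We have $\theta\ell\le1$ and $\log(2N_1^2)\le C(\kappa)\log N$. Hence, if $c_1$ is small enough, $\mathbf E(A_f-1)^2\le\frac1{16}$ for all $p\le p_0$. The same holds for $A_g$.

As $\mathbf EW=1$, each of the events $\{A_f<\frac12\}$, $\{A_g<\frac12\}$ and $\{W>4\}$ has probability at most $\frac14$. So the expectation in (\ref{eq:J}) is at least $\frac14\cdot\frac14\cdot4^{-3}=2^{-10}$, which is (\ref{eq:claim}). \qed

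\subsection{Proof of lemma \ref{lem:bdry}}
Write $m(j,k)=\pi(\sigma_{(j,k)})$, and let $z=(j,k)$ with $k\ge2$. Conditioning the bottom row to be plus moves the bottom wall up by one step. By monotonicity in the domain, the conditional mean of $\sigma_z$ is then at least $m(j,k-1)$. We impose this conditioning one site $y$ at a time. If $\pi'$ is the current measure, the mean of $\sigma_z$ increases by $\Cov_{\pi'}(\sigma_z,\sigma_y)/(1+\pi'(\sigma_y))$, which is at most $\Cov(\sigma_z,\sigma_y)$ by GHS. This yields
\begin{equation}\label{eq:shift}
m(j,k-1)-m(j,k)\le\Cov(\sigma_{(j,k)},M_\partial).
\end{equation}

Let $d=\dist(x,\Lambda^c)$. By symmetry we may assume that $x=(x_1,d)$. If $d$ is bounded, the lemma follows from (\ref{eq:nbr}), so let $d$ be large. Put $r=\lfloor\varepsilon d\rfloor$. By Lemma \ref{lem:static}(c) we can fix an absolute constant $\varepsilon\in(0,\frac12)$ such that
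$$m(j,r)-m(j,d)\ge c(\varepsilon d)^{-1/8}-C(d/2)^{-1/8}\ge d^{-1/8}\qquad\text{whenever }|j-x_1|\le d/2 .$$
Let $B=\{z:|z-x|\le d-r\}$. Summing (\ref{eq:shift}) over these $j$ and over $r<k\le d$, we get
$$\sum_{z\in B}\Cov(\sigma_z,M_\partial)\ge c\,d^{7/8}.$$
The square $B$ has side at most $2d$ and lies at distance $r$ from $\Lambda^c$. We apply Proposition \ref{prop:fkg} with $\kappa=\varepsilon/4$, $f=\sigma_x$, $g=M_\partial/(4n)$ and $N=n^3$. With Lemma \ref{lem:static}(b) we obtain, for large $d$,
$$\Cov(\sigma_x,M_\partial)\ge\frac{c}{d^{7/4}\log n}\big(c\,d^{-1/4}d^{7/8}-4\big)\ge\frac{c\,d^{-9/8}}{\log n}.$$
Since $d\le n$, the lemma follows. \qed

\subsection{Proof of theorem \ref{thm:main}}
Let $n$ be large and $n'=\lfloor n/4\rfloor$. We will show that
\begin{equation}\label{eq:rec}
t_n\le10\,t_{n'}+Cn^{23/8}(\log n)^3 .
\end{equation}

\medskip\noindent
\emph{i) A partition of the square.} Consider the dyadic squares $B\subset\Lambda$ whose side $\ell_B$ is at most $\min\{\dist(B,\Lambda^c),\,n/20\}$. The maximal ones form a partition $\mathcal B$ of $\Lambda$. A square of $\mathcal B$ with side $\ell\le n/40$ lies within distance $4\ell$ of $\Lambda^c$. So for every $\ell$ there are at most $Cn/\ell$ squares of side $\ell$, and
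\begin{equation}\label{eq:whitney}
\sum_{B\in\mathcal B}\ell_B^{7/4}\le Cn^{7/4},\qquad\sum_{B\in\mathcal B}\ell_B^2=n^2 .
\end{equation}
Each $B\in\mathcal B$ is contained in an $n'\times n'$ square $\Lambda_B\subset\Lambda$ with $\dist(B,\Z^2\setminus\Lambda_B)\ge\ell_B$.

\medskip\noindent
\emph{ii) The speed of the magnetization.} Let $h(\sigma)=H_t(+,\sigma)/\pi(\sigma)$. By reversibility $h(\sigma)=H_t(\sigma,+)/\pi(+)$, so $h$ is increasing. Put
$$U(t)=H_tM(+)-\pi(M)=\Cov(h,M).$$
The conditional probabilities of a single spin are bounded away from $0$ and $1$. Together with (\ref{eq:key}) this gives
\begin{equation}\label{eq:speed}
-U'(t)=\sum_{x\in\Lambda}\pi\big(\Cov(h,\sigma_x\mid\sigma_{\Lambda\setminus\{x\}})\big)\ge c\,I(h)\ge c\,\Cov(h,M_\partial).
\end{equation}

\medskip\noindent
\emph{iii) The density on one square.} Let $t\ge10\,t_{n'}$, so that $d_{n'}(t)\le(n')^{-10}\le n^{-5}$, and let $B\in\mathcal B$. On $\Lambda_B$ the chain started from $+$ lies below the sampler on $\Lambda_B$ with plus boundary condition. By Lemma \ref{lem:static}(a) there is therefore an absolute constant $C_0$ such that
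$$H_t(+,A)\le C_0\,\pi(A)+n^{-5}$$
for every increasing event $A$ that depends only on $\sigma_B$. The function $h_B=\pi(h\mid\sigma_B)$ is increasing. Taking $A=\{h_B>C_0\}$, we see that $(h_B-C_0)_+$ has mean at most $n^{-5}$. We write
$$h_B=C_0f+(h_B-C_0)_+,\qquad f=\min\{h_B/C_0,\,1\}.$$
Both terms are increasing. By (\ref{eq:total}) and FKG it follows that
$$C_0\Cov(f,M_\partial)\le\Cov(h,M_\partial),\qquad \Cov(h,\sigma_x)\le C_0\Cov(f,\sigma_x)+2n^{-5}\quad(x\in B).$$
We apply Proposition \ref{prop:fkg} to $f$ and $g=M_\partial/(4n)$ with $\kappa=1$ and $N=n^9$, and we bound $\Cov(g,\sigma_x)$ from below by Lemma \ref{lem:bdry}. This yields
$$\sum_{x\in B}\Cov(h,\sigma_x)\le C\,\ell_B^{7/4}\,n^{9/8}(\log n)^2\,\Cov(h,M_\partial)+C\,\ell_B^2\,n^{-5}.$$

\medskip\noindent
\emph{iv) The recursion.} We sum over $B$ and use (\ref{eq:whitney}) and (\ref{eq:speed}). With $r_n=Cn^{23/8}(\log n)^2$ we obtain
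$$U(t)\le-r_nU'(t)+Cn^{-3}\qquad\text{for }t\ge10\,t_{n'} .$$
Since $U\le2n^2$, it follows that $U(t)\le Cn^{-3}\le1/n$ at the time $t=10\,t_{n'}+5r_n\log n$.

The chain started from $-$ is treated in the same way. Its density $h$ is decreasing, and on $\Lambda_B$ it lies above the sampler with minus boundary condition. By spin-flip symmetry the distance of that sampler to its equilibrium is again at most $d_{n'}(t)$, and Lemma \ref{lem:static}(a) applies to it as well. We use decreasing events $A$, and we apply (\ref{eq:key}) to $-h$ and Proposition \ref{prop:fkg} to $-f$. We get $\pi(M)-H_tM(-)\le1/n$ at the same time $t$. By (\ref{eq:coupling}) we have $d_n(t)\le1/n$, which proves (\ref{eq:rec}).

Since $10\cdot4^{-23/8}<\frac15$, induction on $n$ in (\ref{eq:rec}) gives $t_n\le Cn^{23/8}(\log n)^3$ for all $n\ge2$. Finally let $\varphi$ be an eigenfunction of $P$ for $\beta_1$. Then
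$$e^{-t_nn^2(1-\beta_1)}\osc\varphi=\osc(H_{t_n}\varphi)\le d_n(t_n)\osc\varphi\le\tfrac1n\osc\varphi .$$
Hence $n^2(1-\beta_1)\ge(\log n)/t_n\ge c\,n^{-23/8}(\log n)^{-2}$, which finishes the proof. \qed

\end{document}
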